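# Rich-Observation Reinforcement Learning with Wasserstein-Lipschitz Latent Dynamics: Hard in the Worst Case, Tractable Generically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Wu, Foster and Krishnamurthy (2024) showed that nonlinear control from rich observations is sample efficient when the latent dynamics are Lipschitz in total variation. They left open the Wasserstein-Lipschitz case, which includes deterministic systems and systems with degenerate noise. We determine when this case is tractable, in both the worst-case and the smoothed sense.

In the worst case it is intractable. With horizon $H$, action dimension $m$ and state dimension $d\ge2$, the minimax exponent of $1/\varepsilon$ lies between $mH$ and $mH+d+2$.

Our main result is that this hardness is fragile. After one small, fixed, differentiable random perturbation, every Wasserstein-Lipschitz system is, with high probability, learnable from every decodable observation process, with an exponent that does not depend on $H$. No process noise or controllability is assumed, and a scalar action suffices. For deterministic systems the guarantee also holds under arbitrary exogenous distractors. The agent must use the continuity of its actions: any algorithm confined to a fixed finite action set still needs exponentially many episodes.

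## 1 Introduction

A robot that acts from camera images has a low-dimensional continuous state, which it sees only through an unknown high-dimensional map. Song et al. (2024) model this situation with the RichCLD framework. They prove that it is learnable if nearby state-action pairs have transition laws that are close in total variation.

That hypothesis requires noise. In a deterministic system, two distinct successor states are at total variation distance one, however close they are. The same holds for a mechanical system whose velocities are noisy but whose positions are updated exactly.

Wasserstein continuity covers these systems, and it suffices for learning when the state is observed (Ni et al., 2019; Sinclair et al., 2023). Song et al. single out its status under rich observations as an important open problem. The pushforward coverability condition of Amortila et al. (2024) does not resolve it, since that condition fails for deterministic systems with a continuum of successors. We therefore ask:

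> *Can nonlinear control be learned from rich observations when the environment supplies no noise to smooth the dynamics?*

### 1.1 Contributions

**(C1) Worst-case complexity.** Even deterministic planar systems can require $(c/\varepsilon)^{mH}$ episodes, for an absolute constant $c$. This is the cost of trying all action sequences, and the exponent is tight up to an additive term independent of $H$ (Theorem 3.1).

**(C2) Generic tractability.** After a random perturbation of size $\rho$, every Wasserstein-Lipschitz system can be learned in $(H/\rho\varepsilon)^{\mathrm{poly}(d,m)}\log|\Phi|$ episodes, where $\Phi$ is the decoder class (Theorem 3.2). The perturbation is drawn once and then frozen, so deterministic systems stay deterministic. The observation process may be chosen adversarially afterwards.

**(C3) The role of continuous actions.** With finitely many actions, the same perturbation can turn an easy problem into an exponentially hard one (Proposition 3.3).

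**(C4) Exogenous noise.** For deterministic systems, the positive result holds under arbitrary temporally correlated distractors (Theorem 3.4). This addresses a second question of Song et al. for generic noise-free dynamics.

**Paper organization.** Section 2 gives the model and Section 3 states the results. Section 4 presents the algorithm and the two structural lemmas behind it, and Section 5 discusses limitations. Further related work and all proofs are in the appendix.

## 2 Problem Setting

**Latent systems.** The latent state lies in a cube in $\mathbb R^d$ and the action lies in $\mathcal A=[0,1]^m$, with $d,m\ge1$. Put $n=d+m$. We write $\|\cdot\|$ for the sup norm and $|\cdot|$ for the Euclidean norm.

A system consists of an initial law, transition kernels $P_h$ and rewards $R_h(s,a)\in[0,1]$ for $h\in[H]$. A *base system* has state space $[-1,1]^d$ and satisfies the following assumption.

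**Assumption 2.1 (Wasserstein-Lipschitz dynamics).** For all $h,s,s',a,a'$, both $W_1(P_h(\cdot\mid s,a),P_h(\cdot\mid s',a'))$ and $|R_h(s,a)-R_h(s',a')|$ are at most $\|s-s'\|+\|a-a'\|$.

**Rich observations and learning objective.** The agent sees $x_h\sim E_h(\cdot\mid s_h)$ and $r_h=R_h(s_h,a_h)$. It knows a finite class $\Phi$ that contains, for each $h$, a decoder with $\phi_h^\star(x_h)=s_h$ almost surely. The emissions $E_h$ are otherwise arbitrary.

Let $J(\pi)=\mathbb E^\pi\sum_hr_h$, and let $J^\star$ be the optimal value. The goal is to output an $\varepsilon$-optimal policy, meaning one with $J(\widehat\pi)\ge J^\star-\varepsilon$.

Under *exogenous noise*, each episode has its own random element $\xi$, such as a background video, and $x_h\sim E_h(\cdot\mid s_h,\xi)$. The element $\xi$ is independent of the initial state, the latent noise and the agent's randomness. Its law is arbitrary, and we still require $\phi_h^\star(x_h)=s_h$.

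**Perturbed systems.** Fix an integer $q\ge1$. Let $\beta(t)=(t(1-t))^{q+1}$ on $[0,1]$ and $\beta=0$ elsewhere. For each layer, independently draw a $d\times n$ standard Gaussian matrix $G_h$ and a curve

$$\gamma_h(t)=\sum_{j\ge0}2^{-(q+1)j}\sum_{i=0}^{2^j-1}U_{h,j,i}\,\beta(2^jt-i),$$

where the $U_{h,j,i}$ are independent and uniform on $[-1,1]^d$. The curve is $1$-Lipschitz and bounded by $1$. Its $C^q$ norm is bounded by a constant depending only on $q$.

**Definition 2.2.** Extend a base system to $\mathbb R^d$ by clipping the state argument of $P_h$ and $R_h$ to $[-1,1]^d$. Its *$\rho$-perturbation* has the same initial law and rewards, and has transitions

$$s_{h+1}=y_h+\rho\,G_h\begin{pmatrix}s_h\\a_h\end{pmatrix}+\rho\,\gamma_h(a_h^1),\qquad y_h\sim P_h(\cdot\mid s_h,a_h).$$

Here $a^1$ is the first coordinate of $a$. The same $G_h$ and $\gamma_h$ are used in every episode.

The two added terms are a small linear coupling and a small nonlinearity in one actuator. For $\delta_0\in(0,1)$, set

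$$g_0=\sqrt{2\log(6Hdn/\delta_0)},\qquad \rho_0=\frac1{48Hng_0}.$$

Throughout, $0<\rho\le\rho_0$. Let $\mathcal E_0$ be the event that all entries of all $G_h$ are at most $g_0$ in absolute value. A union bound gives $\mathbb P(\mathcal E_0)\ge1-\delta_0/3$.

Put $\mathcal S=[-2,2]^d$. On $\mathcal E_0$, the added terms have sup norm and Lipschitz constant at most $1/(16H)$ on $\mathcal S\times\mathcal A$. The state therefore stays in $\mathcal S$, and the kernels are $(1+1/H)$-Lipschitz in $W_1$.

**Additional notation.** The letter $C$ denotes constants depending only on $d,m,q$. In exponents, $O(\cdot)$ hides absolute constants.

## 3 Statistical Complexity under Wasserstein Continuity

**The worst case.** Assumption 2.1 alone does not allow sample-efficient learning.

**Theorem 3.1 (Minimax complexity).** Let $\varepsilon\le1/8$ and $N=\lfloor1/(4\varepsilon)\rfloor$.

1. For $d\ge2$ there is a family of deterministic base systems, each with a fixed initial state, and a common decoder class with $\log|\Phi|\le mH\log N$, with the following property. Any algorithm that is $\varepsilon$-optimal with probability at least $1/2$ on every member needs at least $N^{mH}/2-2$ episodes.
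2. Every base system can be learned to accuracy $\varepsilon$, with probability at least $1-\delta$, in $(CH^2/\varepsilon)^{mH+d+2}\log(2H|\Phi|/\varepsilon\delta)$ episodes.

The hard systems record the whole action history in a coordinate of tiny magnitude. The Wasserstein metric barely registers this coordinate. It nevertheless allows a decodable observation to consist of nothing but information about past actions, which the agent already has.

**Generic systems.** Our main theorem shows that a small perturbation removes every obstruction of this or any other kind. The algorithm, DIVE, is described in Section 4. It knows $d,m,q,H,\rho,\delta_0$ and $\Phi$, but neither the base system nor the perturbation.

**Theorem 3.2 (Generic tractability).** Fix any base system. With probability at least $1-\delta_0$ over its $\rho$-perturbation, the following holds simultaneously for all emissions, all finite classes $\Phi$ that decode them, and all $\varepsilon,\delta\in(0,1)$.

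With probability at least $1-\delta$, DIVE returns an $\varepsilon$-optimal policy for the perturbed system after at most

$$C\left(\frac{2H}{\varepsilon\delta_0}\right)^{O(qn^3)}\rho^{-O(qn^4)}\,\log\frac{2|\Phi|}{\delta}$$

episodes.

For $q=1$ and $\rho$ polynomially small in $\varepsilon/H$, this has the same form as the guarantees of Song et al. under total variation continuity. The dependence on $H/\varepsilon$ is polynomial, with a degree that depends only on the latent dimensions.

**Lower bound for discretized actions.** Both algorithms of Song et al. play only actions from a fixed finite cover. No algorithm of that kind can achieve Theorem 3.2.

**Proposition 3.3.** Let $d=m=1$, and let $\mathcal A_0\subset[0,1]$ be finite and contain $\{0,1\}$. There are $2^H$ deterministic base systems such that, almost surely on $\mathcal E_0$, their $\rho$-perturbations admit emissions and a common decoder class with $|\Phi|\le2^H$ having the following property.

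Any algorithm whose exploration and output use only actions in $\mathcal A_0$ needs at least $2^{H-1}-2$ episodes to be $\frac1{16}$-optimal with probability at least $1/2$ on all of them.

With action set $\{0,1\}$, the unperturbed systems in this proposition have only two reachable states. They are therefore Block MDPs and can be learned in polynomially many episodes (Jiang et al., 2017). So perturbation can create exponential hardness when actions are discrete, and it removes that hardness when they are continuous.

**Exogenous noise.** For deterministic dynamics we obtain more.

**Theorem 3.4.** Suppose the base transitions are deterministic, with an arbitrary initial law. Then Theorem 3.2 also holds under exogenous noise, with the improved bound

$$C\left(\frac{2H}{\varepsilon\delta_0}\right)^{O(n^2)}\rho^{-O(n^3)}\,\log\frac{2|\Phi|}{\delta}.$$

This remains true if the curves $\gamma_h$ are omitted from the perturbation.

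## 4 Learning by Dithering

Let $1/\eta$ be an integer, and partition $\mathcal A$ into $A_\eta=\eta^{-m}$ cubical *cells* of side $\eta$. A *dithered policy* selects a cell $c_h$ based on its history and then draws $a_h$ uniformly from that cell. This costs at most $2H^2\eta$ in value (Lemma B.1).

### 4.1 Structure of Perturbed Systems

Dithering does not restore total variation continuity. If the dynamics are deterministic and $m=1$, the next state still lies on a curve in $\mathbb R^d$. We prove two weaker properties that are enough for learning. Set

$$k=\lceil2d/m\rceil+1,\qquad \kappa=\frac1{10(q+1)},$$

and note that $mk\le2n$.

**Lemma 4.1 (Coverage).** On $\mathcal E_0$, outside an event of probability $\delta_0/3$, the following holds for every $\eta$, every emission process, every dithered policy and every $h>k$. The state $s_h$ has a density $p_h$ with

$$\int p_h^2\le C_{\rm cov}:=C\,\eta^{-8n(2d+1)}(H/\delta_0)^{2d}\rho^{-2d(dk+1)}.$$

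Let $b_\tau$ be the uniform density on $[-\tau,\tau]^d$. For a cell $c$, define the backup operator

$$\mathcal P_{h,c}v(s)=\mathbb E[v(s_{h+1})\mid s_h=s,\ a_h\sim\mathrm{Unif}(c)].$$

**Lemma 4.2 (Smoothing).** On $\mathcal E_0$, outside an event of probability $\delta_0/3$, the following holds for every $\eta,h,c$, every $\tau\in\{1,\frac12,\frac14,\dots\}$ and every Borel $v:\mathbb R^d\to[-1,1]$:

$$\int_{\mathcal S}\big|\mathcal P_{h,c}v-\mathcal P_{h,c}(v*b_\tau)\big|\,ds\le C_{\rm sm}\tau^\kappa,\qquad C_{\rm sm}:=\frac{CH}{\eta^{m+3}\rho^d\delta_0}.$$

Wasserstein continuity makes $\mathcal P_{h,c}(v*b_\tau)$ Lipschitz. Hence the backup of any bounded function, including one built from a wrong decoder, is close in $L^1$ to a Lipschitz function of the true state. Lemma 4.1 prevents any dithered policy from concentrating where this approximation fails. Together the lemmas give an approximate form of Bellman completeness, the property that Song et al. obtain from total variation continuity.

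**Analysis and technical challenges.** Both lemmas must hold uniformly over an infinite-dimensional family, because the policy and the observations are chosen after the perturbation.

For coverage, an energy estimate controls $k$ uniformly random actions. Iterating it directly would lose a factor exponential in $H$. However, the estimate also gains a fraction of a derivative, and a Nash-type inequality turns this gain into a bounded recursion across layers.

For smoothing, we write the part of the backup at scale $\tau$ as a sum of independent random operators, one for each short piece of $\gamma_h$. We then bound the sum in a Schatten norm, which controls all $v$ at once.

### 4.2 Exploration: DIVE

Partition $\mathcal S$ into cubes of side $\nu$, where $1/\nu$ is an integer. Let $\mathcal F_h$ consist of the functions $(x,c)\mapsto g(\phi(x),c)$, where $\phi\in\Phi$ and each $g(\cdot,c)$ is constant on these cubes with values in $\nu\mathbb Z\cap[0,H-h+1]$. Put $\mathcal F=\prod_h\mathcal F_h$. Then

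$$\log|\mathcal F|\le H\big(\log|\Phi|+A_\eta(4/\nu)^d\log(2H/\nu)\big).\tag{1}$$

For $f\in\mathcal F$, let $V_h^f(x)=\max_cf_h(x,c)$ and $V^f_{H+1}=0$. Let $\pi_f$ be the dithered policy that selects a maximizing cell. Define

$$D_h^f=f_h(x_h,c_h)-r_h-V_{h+1}^f(x_{h+1}),\qquad W(f)=\mathbb E^{\pi_f}\Big[\sum_{h\le k}r_h+V_{k+1}^f(x_{k+1})\Big].$$

If $H<k$, replace $k$ by $H$. The quantity $W(f)$ handles the first $k$ layers, where the state may not yet have a density.

**Algorithm 1 (DIVE: Dithered Value Elimination).** The parameters $\eta,\nu,T,N_0,\zeta$ are set in Appendix D.3.

1. Run $N_0$ episodes with uniformly random cells. For every $f$, estimate $W(f)$ by the sample mean $\widehat W(f)$ of
$$A_\eta^k\,\mathbf 1\{c_1,\dots,c_k\text{ agree with }\pi_f\}\Big(\sum_{h\le k}r_h+V_{k+1}^f(x_{k+1})\Big).$$
2. For $t=1,\dots,T$:
   - Let $f^t$ maximize $\widehat W$ among the surviving functions.
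   - For each $h>k$, run $N_0$ episodes that follow $\pi_{f^t}$ before layer $h$ and choose $c_h$ uniformly.
   - Eliminate every $f$ that has a test statistic with sample mean above $2\zeta$ on one of these batches.
3. Return the uniform mixture of $\pi_{f^1},\dots,\pi_{f^T}$.

The test statistics at layer $h$ depend on the setting.

- **(S)** For Theorem 3.2, use $\operatorname{sign}(g-g')(x_h,c_h)\cdot D_h^f$ for all $g,g'\in\mathcal F_h$.
- **(D)** For Theorem 3.4, use $(|D_h^f|-8H\eta)_+$.

## 5 Discussion

For generic dynamics, a small amount of randomness in the agent's actions can replace full-dimensional noise in the environment. Several questions remain.

- **Exponents.** The exponents in Theorem 3.2 are large, and we do not claim that they are sharp.
- **Computation.** DIVE searches a version space, so our results are statistical. An oracle-efficient version is open.
- **Other perturbations.** Lemma 4.1 uses the independence of $G_h$ across layers. We do not know whether one perturbation shared by all layers suffices. Nor do we know whether $\gamma_h$ can be dropped for stochastic systems.
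- **Stochastic systems with distractors.** Theorem 3.4 uses determinism, and we have no guarantee that combines process noise with exogenous noise.

## References

- Alon, Roichman (1994). Random Cayley graphs and expanders. *Random Struct. Algorithms*.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024). Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. arXiv:2410.17904.
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Christ, Nagel, Stein, Wainger (1999). Singular and maximal Radon transforms: analysis and geometry. *Ann. Math.*
- Efroni, Misra, Krishnamurthy, Agarwal, Langford (2021). Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847.
- Galeati, Gubinelli (2020). Noiseless regularisation by noise. arXiv:2003.14264.
- Haußmann, Çelikok, Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
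- Hunt, Kaloshin (1997). How projections affect the dimension spectrum of fractal measures. *Nonlinearity*.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
- Kaufman (1968). On Hausdorff dimension of projections. *Mathematika*.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Mhammedi et al. (2020). Learning the linear quadratic regulator from nonlinear observations. arXiv:2010.03799.
- Modi, Jiang, Tewari, Singh (2020). Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*.
- Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*
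- Ni, Yang, Wang (2019). Learning to control in metric space with optimal regret. arXiv:1905.01576.
- Peres, Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*
- Sinclair, Banerjee, Yu (2023). Adaptive discretization in online reinforcement learning. *Oper. Res.*
- Song, Wu, Foster, Krishnamurthy (2024). Rich-observation reinforcement learning with continuous latent dynamics. arXiv:2405.19269.
- Spielman, Teng (2004). Smoothed analysis of algorithms. *J. ACM*.
- Wen, Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie, Jiang (2020). Q* approximation schemes for batch reinforcement learning. *UAI*.
- Yarmola (2013). Degenerate random perturbations of Anosov diffeomorphisms. arXiv:1301.4403.
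- Zhang, Pfrommer, Pan, Matni, Simchowitz (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

## A Additional Related Work

**Reinforcement learning with rich observations.** The closest works are Song et al. (2024) and Amortila et al. (2024). Mhammedi et al. (2020) treat linear latent dynamics with Gaussian noise. Efroni et al. (2021) handle exogenous noise for finite, nearly deterministic latent dynamics. Our lower bounds adapt the familiar tree construction (Krishnamurthy et al., 2016; Modi et al., 2020). The added step is to realize it with Lipschitz dynamics, continuous actions and exact decodability.

**Algorithmic ingredients.** DIVE follows the optimistic elimination scheme of Jiang et al. (2017) and Jin et al. (2021). Test (S) is a weighted Bellman error test in the style of Xie and Jiang (2020). Test (D) uses pathwise Bellman consistency, as in Wen and Van Roy (2017). The potential argument is a variant of that of Xie et al. (2023), and the importance sampling follows Kearns et al. (1999).

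With observed states, Zhang et al. (2025) analyze action noise in imitation learning, and Haußmann et al. (2026) use smoothing to define coverage.

**Generic regularity.** The perturbation model is in the tradition of smoothed analysis (Spielman and Teng, 2004). Lemma 4.1 combines the energy method for projections (Kaufman, 1968; Hunt and Kaloshin, 1997; Peres and Schlag, 2000) with the frequency splitting of Nash (1958). Yarmola (2013) studies when low-dimensional noise yields absolutely continuous invariant measures.

It is known that averaging along sufficiently curved or irregular paths smooths functions (Christ et al., 1999; Galeati and Gubinelli, 2020). Lemma 4.2 is a version for an arbitrary base kernel. Its proof is modeled on operator concentration arguments for the theorem of Alon and Roichman (1994).

## B Technical Background

Let $V_h^\eta$ be the optimal value function over dithered policies that see the latent state. Put $Q_h^\eta(s,a)=R_h(s,a)+\mathbb E[V_{h+1}^\eta(s_{h+1})\mid s,a]$, and let $Q_h^\eta(s,c)$ be its average over $a\in c$. Then $V_h^\eta(s)=\max_cQ_h^\eta(s,c)$.

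**Lemma B.1.** Suppose the kernels are $(1+1/H)$-Lipschitz in $W_1$ and the rewards are $1$-Lipschitz. Then $Q_h^\star$ and $Q_h^\eta$ are $2H$-Lipschitz in $(s,a)$, and $\mathbb EV_1^\eta(s_1)\ge J^\star-2H^2\eta$.

*Proof.* Averages and maxima preserve Lipschitz constants, so these satisfy $L_h\le1+(1+1/H)L_{h+1}$. Hence $L_h\le(e-1)H$. Dithering in the cell of an optimal action gives $V_h^\star(s_h)-Q_h^\star(s_h,a_h)\le2H\eta$. Summing over $h$ proves the last claim. ∎

We write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, which dominates the operator norm. For $p\ge2$, Ball, Carlen and Lieb (1994) prove

$$\tfrac12\big(\|X+Y\|_{S_p}^2+\|X-Y\|_{S_p}^2\big)\le\|X\|_{S_p}^2+(p-1)\|Y\|_{S_p}^2.$$

Iterating this inequality over random signs and symmetrizing gives, for independent random operators $Z_i$,

$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_{S_p}\le2\sqrt p\,\Big(\sum_i\mathbb E\|Z_i\|_{S_p}^2\Big)^{1/2}.\tag{2}$$

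We also use the elementary bound

$$\|b_\sigma(\cdot-x)-b_\sigma\|_{L^1}\le\min\{2,\ d\|x\|/\sigma\}.\tag{3}$$

## C Proofs from Section 3

This section proves Theorem 3.1 and Proposition 3.3. Theorems 3.2 and 3.4 are proved in Appendix D.3.

**Lemma C.1.** Consider environments indexed by $\theta\in\Theta$, with rewards only at layer $H$, and disjoint sets $B_\theta$ of action sequences. Suppose that:

1. each observation is a function of the past actions that does not depend on $\theta$;
2. the reward is zero unless the action sequence lies in $B_\theta$;
3. every $\varepsilon$-optimal policy plays in $B_\theta$ with probability at least $1/2$.

Then any algorithm that succeeds with probability at least $1/2$ for every $\theta$ needs at least $|\Theta|/2-2$ episodes.

*Proof.* Fix all the randomness of a $T$-episode algorithm, and run it with all rewards replaced by zero. This run visits at most $T$ of the sets $B_\theta$. For every other $\theta$, the true run coincides with it. Its output policy gives probability at least $1/2$ to at most two of the sets. So the algorithm succeeds for at most $T+2$ values of $\theta$. Averaging over the randomness gives $T+2\ge|\Theta|/2$. ∎

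### C.1 Proof of Theorem 3.1

**Construction.** It suffices to treat $d=2$, since further coordinates can be held at zero. Partition $\mathcal A$ into $N^m$ cells of side $1/N$. Let $c(a)$ be the cell of $a$, and let $\psi(a)$ be the distance from $a$ to the union of the cell boundaries. The function $\psi$ is $1$-Lipschitz and has maximum $1/(2N)\ge2\varepsilon$.

Let $\Theta$ be the set of words of $H$ cells. Put $\ell_1=1$ and $\ell_{h+1}=\ell_h/(2N^{mH})$. Give the words $w$ of length $h-1$ labels $\iota(w)\in[0,\ell_h]$ that are pairwise at least $2\ell_{h+1}$ apart.

For $\theta\in\Theta$, let $\chi_\theta(w)=1$ if $w$ is a prefix of $\theta$, and $\chi_\theta(w)=-1$ otherwise. Define

$$s_\theta(z,w)=z\cdot\big(\chi_\theta(w),\ \iota(w)\big),\qquad z\in[0,1].$$

The system starts at $s_\theta(1,\emptyset)$ and moves according to

$$F_h\big(s_\theta(z,w),a\big)=s_\theta\big(\min\{z,\psi(a)\},\ w\,c(a)\big).$$

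The only nonzero reward function is $R_H$, the positive part of the first coordinate of $F_H$.

**Lipschitz property.** As a function of $a$, each coordinate of $F_h$ is $1$-Lipschitz on every cell and vanishes on the cell boundaries. It is therefore $1$-Lipschitz on $\mathcal A$.

Now fix $a$, and let $u$ be the first coordinate of the state. If $c(a)=\theta_h$, the first coordinate of $F_h$ is $u$ clipped to $[-\psi(a),\psi(a)]$. Otherwise it is $-\min\{|u|,\psi(a)\}$. Both maps are $1$-Lipschitz.

For the second coordinate, take $s=s_\theta(z,w)$ and $s'=s_\theta(z',w')$ with $z\ge z'$. Note that $z-z'\le\|s-s'\|$, which settles the case $w=w'$. If $w\ne w'$, the two outputs differ by at most $z\ell_{h+1}$, and

$$2z\ell_{h+1}\le z|\iota(w)-\iota(w')|\le|z\iota(w)-z'\iota(w')|+(z-z')\le2\|s-s'\|.$$

Extend each coordinate of $F_h$ to all states by McShane's extension theorem, and clip it to $[-1,1]$. Assumption 2.1 then holds.

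**Observations.** At layer $h$, the state $s_\theta(z,w)$ emits $(z,w)$ if $z>0$. This is well defined because $\iota$ is injective on words of a given length. The origin and all other states emit themselves. The decoder $\phi_\theta$ maps $(z,w)$ to $s_\theta(z,w)$ and fixes states. Take $\Phi=\{\phi_\theta:\theta\in\Theta\}$.

Along a trajectory, $(z,w)$ is a function of the past actions alone. Let $B_\theta$ be the product of the interiors of the cells $\theta_h$. The reward vanishes outside $B_\theta$. It never exceeds $J^\star=1/(2N)\ge2\varepsilon$, so an $\varepsilon$-optimal policy plays in $B_\theta$ with probability at least $1/2$. Lemma C.1 proves part 1.

To make the reward a known function of the observation, as Song et al. assume, add a final layer that displays the state and pays the reward. Outside $B_\theta$ the displayed state does not depend on $\theta$, so the argument is unchanged.

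**Upper bound.** Take $1/\eta=\lceil12H^2/\varepsilon\rceil$. Let $\Pi$ be the class of dithered policies whose cell at layer $h$ is determined by the $\eta$-cube containing $\phi_h(x_h)$, for some $\phi_h\in\Phi$. Then

$$\log|\Pi|\le H\big(\log|\Phi|+(2/\eta)^d\log A_\eta\big).$$

One member of $\Pi$ uses the true decoders and selects the cell of an optimal action at the center of the cube. By Lemma B.1 it loses at most $6H^2\eta\le\varepsilon/2$.

Play uniformly random cells and estimate every policy's value by importance sampling. Each summand is at most $HA_\eta^H$ and has second moment at most $H^2A_\eta^H$. By Bernstein's inequality, $CH^2A_\eta^H\varepsilon^{-2}\log(2|\Pi|/\delta)$ episodes estimate all values to within $\varepsilon/4$. The empirically best policy is then $\varepsilon$-optimal. ∎

### C.2 Proof of Proposition 3.3

For $\theta\in\{0,1\}^H$, let $s_1=1$ and

$$F_h(s,a)=\min\{s,\ 1-|a-\theta_h|\},\qquad R_H=(F_H-\tfrac34)_+,$$

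with no other rewards. Apply the same perturbation to every system.

On $\mathcal E_0$, the perturbed and unperturbed trajectories under the same actions stay within $1/16$ of each other. So $J^\star\ge3/16$, while the reward never exceeds $1/4$. A positive reward requires the actions to lie in $B_\theta=\{|a_h-\theta_h|<1/2\text{ for all }h\}$. This gives conditions 2 and 3 of Lemma C.1 with $\varepsilon=1/16$.

Almost surely, distinct sequences in $\mathcal A_0^h$ lead to distinct states. Indeed, by induction their last state-action pairs differ. Conditionally on the curves and the earlier matrices, $G_h$ then makes the difference of their successors a nondegenerate Gaussian. There are only finitely many pairs of sequences and values of $\theta$.

Let each state reachable through $\mathcal A_0$ emit the unique action sequence that reaches it, and let all other states emit themselves. One decoder for each $\theta$ suffices, and condition 1 holds. Lemma C.1 completes the proof. ∎

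## D Proofs from Section 4

### D.1 Proof of Lemma 4.1

This proof holds for any fixed curves $\gamma_h$, including $\gamma_h=0$. For a probability measure $\mu$ with characteristic function $\widehat\mu$, define its energy

$$I(\mu)=\int_{\mathbb R^d}|\omega|^{1/2}|\widehat\mu(\omega)|^2\,d\omega.$$

Split $\int|\widehat\mu|^2$ at $|\omega|=R$ and apply Plancherel's theorem. This shows that a measure of finite energy has a density, and that for every $R>0$,

$$\|\mu\|_{L^2}^2\le(2R)^d+R^{-1/2}I(\mu).\tag{4}$$

For $h>k$, let $K_h(\cdot\mid s)$ be the law of $s_h$ given $s_{h-k}=s$, under independent uniform actions. Let $\mu_h$ be the law of $s_h$ when all actions from layer 1 onward are uniform.

**Step 1: expected energy.** Let $\mu$ be $K_h(\cdot\mid s)$ or $\mu_h$. We show that

$$\mathbb E_G\,I(\mu)\le C\rho^{-(dk+1)}.\tag{5}$$

Here we do not condition on $\mathcal E_0$. Run two copies of the process that share the perturbation and are otherwise independent. For $0\le j<k$, let $\Delta_j\in\mathbb R^n$ be the difference of their state-action pairs at layer $h-k+j$.

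The matrix at that layer is independent of both pairs and of both draws from the base kernel. Given these, the next state difference is Gaussian with covariance $\rho^2|\Delta_j|^2\,\mathrm{Id}$.

Put $\alpha_j=\min\{jm/2,d\}$. We claim that

$$\mathbb E|\Delta_j|^{-(\alpha_j+m/2)}\le C\rho^{-dj}.\tag{6}$$

The difference of two uniform actions has norm at most $t$ with probability at most $(2t)^m$. This proves the case $j=0$.

For $j\ge1$, the action difference is independent of the state difference. Also, a Gaussian with covariance $\sigma^2\mathrm{Id}$ gives mass at most $(t/\sigma)^d$ to any ball of radius $t$. Therefore

$$\mathbb P(|\Delta_j|\le t)\le(2t)^m\,\mathbb E\min\Big\{1,\Big(\frac{t}{\rho|\Delta_{j-1}|}\Big)^d\Big\}\le(2t)^m(t/\rho)^{\alpha_j}\,\mathbb E|\Delta_{j-1}|^{-\alpha_j}.$$

Since $\alpha_j\le\alpha_{j-1}+m/2$, induction bounds the right side by $C\rho^{-dj}t^{\alpha_j+m}$. Integrating this tail bound proves (6).

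The expectation $\mathbb E_G|\widehat\mu(\omega)|^2$ is the characteristic function of the final state difference. It is thus at most $\mathbb E\exp(-\rho^2|\omega|^2|\Delta_{k-1}|^2/2)$. Integrating against $|\omega|^{1/2}$ gives

$$\mathbb E_GI(\mu)\le C\rho^{-(d+1/2)}\,\mathbb E|\Delta_{k-1}|^{-(d+1/2)}.$$

Because $\alpha_{k-1}=d$, (6) now implies (5).

By Markov's inequality, with probability at least $1-\delta_0/3$,

$$\sum_{h>k}\Big(I(\mu_h)+\int_{\mathcal S}I(K_h(\cdot\mid s))\,ds\Big)\le\Lambda:=\frac{CH}{\delta_0\rho^{dk+1}},\tag{7}$$

where we take $\Lambda\ge1$. This event does not involve $\eta$, the policy or the emissions.

**Step 2: arbitrary dithered policies.** Work on the intersection of (7) and $\mathcal E_0$. Under a dithered policy, each action has conditional density at most $A_\eta$ given the entire past. Put $B=A_\eta^{2k}\le\eta^{-4n}$. As measures,

$$\mathrm{law}(s_h)\le B\mu_h\quad(k<h\le2k),\qquad \mathrm{law}(s_h)\le B\,\mathrm{law}(s_{h-k})K_h\quad(h>2k).$$

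The functional $\sqrt I$ is a norm. For any density $p$ on $\mathcal S$, Minkowski's inequality and Cauchy–Schwarz give

$$I(pK_h)\le\Big(\int_{\mathcal S}p(s)\sqrt{I(K_h(\cdot\mid s))}\,ds\Big)^2\le\Lambda\|p\|_{L^2}^2.$$

Apply (4) to the dominating probability measures with $R=(2B^2\Lambda)^2$, and put $c_0=B^2(2R)^d\ge1$. By induction on $h$, the densities $p_h$ exist and satisfy

$$\|p_h\|_{L^2}^2\le c_0+\tfrac12\quad(k<h\le2k),\qquad \|p_h\|_{L^2}^2\le c_0+\tfrac12\|p_{h-k}\|_{L^2}^2\quad(h>2k).$$

Hence $\|p_h\|_{L^2}^2\le2c_0\le CB^{4d+2}\Lambda^{2d}\le C_{\rm cov}$ for every $h>k$. ∎

### D.2 Proof of Lemma 4.2

Fix $\eta,h,c$ and drop the index $h$. For $u:\mathcal S\to[-1,1]$, let $\mu_u$ be the signed measure with $\int v\,d\mu_u=\int_{\mathcal S}u\,\mathcal P_cv\,ds$. Define

$$e_c(\tau)=\sup_u\|\mu_u*(b_\tau-b_{\tau/2})\|_{L^1}.$$

The supremum can be taken over a countable $L^1$-dense set, so it is measurable. Put $\lambda=\tau^{1/(8q+8)}$. Our main task is to prove

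$$\mathbb E[e_c(\tau)\mathbf 1_{\mathcal E_0}]\le C\eta^{-1}\rho^{-d}\lambda\log(2/\tau).\tag{8}$$

Let $\mathsf S_x$ denote translation by $x$, and let

$$\Psi=2^{-d}\sum_{x\in\{\pm\tau/2\}^d}\mathsf S_x-\mathrm{Id}.$$

Then $b_\tau-b_{\tau/2}=\Psi b_{\tau/2}$, and $\Psi$ has norm at most $2$ on both $L^1$ and $L^2$.

Let $k_a(s,\cdot)$ be the density of $y+\rho G\binom sa+z$, where $y\sim P(\cdot\mid s,a)$ and $z\sim b_{\tau/2}$ are independent. It is bounded by $\tau^{-d}$ and does not depend on $\gamma$. Writing $\operatorname{avg}_a$ for the average over $a\in c$, we have

$$\mu_u*(b_\tau-b_{\tau/2})=\operatorname{avg}_a\Psi\,\mathsf S_{\rho\gamma(a^1)}\int_{\mathcal S}k_a(s,\cdot)u(s)\,ds.\tag{9}$$

**Step 1: truncation.** Let $\bar k_a=\int_{\mathcal S}k_a(s,\cdot)\,ds$. The inner product of $k_a(s,\cdot)$ and $k_a(s',\cdot)$ equals

$$\mathbb E_{y,y'}\,(b_{\tau/2}*b_{\tau/2})\Big(y-y'+\rho G\tbinom{s-s'}{0}\Big).$$

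It is at most $\tau^{-d}$. By the bound on a Gaussian density, its expectation over $G$ is also at most $(\rho|s-s'|)^{-d}$. Integrating over $s,s'\in\mathcal S$ gives

$$\mathbb E_G\|\bar k_a\|_{L^2}^2\le C\rho^{-d}\log(2/\tau).\tag{10}$$

Let $V_a:L^2(\mathcal S)\to L^2(\mathbb R^d)$ be the operator with kernel $k_a(s,x)\mathbf 1\{\bar k_a(x)\le\lambda^{-2}\}$. The discarded part of the kernel has total mass at most $\lambda^2\|\bar k_a\|_{L^2}^2$.

Schur's test gives $\|V_a\|_{\rm op}\le\lambda^{-1}$, and directly $\|V_a\|_{S_2}^2\le(4/\tau)^d$. With $p=2+d\log(4/\tau)$, it follows that

$$\|V_a\|_{S_p}\le\|V_a\|_{\rm op}^{1-2/p}\|V_a\|_{S_2}^{2/p}\le3\lambda^{-1}.$$

Define $Z=\operatorname{avg}_a\Psi\,\mathsf S_{\rho\gamma(a^1)}V_a$. On $\mathcal E_0$ the function $Zu$ is supported in $[-3,3]^d$, so $\|Zu\|_{L^1}\le C\|Z\|_{\rm op}$. By (9), on $\mathcal E_0$,

$$e_c(\tau)\le2\lambda^2\operatorname{avg}_a\|\bar k_a\|_{L^2}^2+C\|Z\|_{\rm op}.\tag{11}$$

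**Step 2: fluctuations of $Z$.** Choose $N=2^j$ with $\lambda^{-4}\le N\le2\lambda^{-4}$. Condition on $G$ and on all coefficients of $\gamma$ outside level $j$. Write $\mathbb E'$ for the remaining expectation.

Split $Z=\sum_iZ_i$ according to the interval $[i/N,(i+1)/N)$ that contains $a^1$. The operator $Z_i$ depends only on $U_{j,i}$, so the $Z_i$ are independent.

Let $w_i$ be the fraction of $c$ belonging to the $i$th interval. Then $w_i\le1/(\eta N)$, $\sum_iw_i=1$ and $\|Z_i\|_{S_p}\le6w_i\lambda^{-1}$. Inequality (2) yields

$$\mathbb E'\|Z-\mathbb E'Z\|_{\rm op}\le C\sqrt p\,\lambda^{-1}(\eta N)^{-1/2}\le C\eta^{-1}\lambda\log(2/\tau).\tag{12}$$

**Step 3: the mean of $Z$.** Fix $a$, and let $t$ be the fractional part of $Na^1$. The level-$j$ part of $\rho\gamma(a^1)$ is uniform on $[-\sigma,\sigma]^d$, where

$$\sigma=\rho N^{-(q+1)}(t(1-t))^{q+1}.$$

So $\mathbb E'\mathsf S_{\rho\gamma(a^1)}$ is a translation composed with convolution by $b_\sigma$. By Young's inequality and (3),

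$$\|\Psi\,\mathbb E'\mathsf S_{\rho\gamma(a^1)}\|_{\rm op}\le\min\{2,d\tau/\sigma\}\le2(d\tau/\sigma)^{1/(2q+2)}\le\frac{C\lambda^4\sqrt N}{\rho\sqrt{t(1-t)}}.$$

The average of $(t(1-t))^{-1/2}$ over $a^1\in[0,1]$ equals $\pi$, so its average over $c$ is at most $\pi/\eta$. Using $\|V_a\|_{\rm op}\le\lambda^{-1}$ and $N\le2\lambda^{-4}$, we get

$$\|\mathbb E'Z\|_{\rm op}\le C\eta^{-1}\rho^{-1}\lambda.\tag{13}$$

Inequalities (10)–(13) prove (8).

**Step 4: all scales at once.** Restore the index $h$ and let

$$Y=\sum_h\ \sum_{1/\eta\in\mathbb N}\ \sum_c\ \sum_{\tau\text{ dyadic}}\eta^{m+3}\,\tau^{-\kappa}\,e_{h,c}(\tau).$$

There are $\eta^{-m}$ cells, and $\kappa<1/(8q+8)$. So (8) gives $\mathbb E[Y\mathbf 1_{\mathcal E_0}]\le CH\rho^{-d}$. On $\mathcal E_0$, outside an event of probability $\delta_0/3$, we therefore have $Y\le CH\rho^{-d}/\delta_0$.

For every $u$, the functions $\mu_u*b_\tau$ then form a Cauchy sequence in $L^1$ along dyadic $\tau$. They converge weakly to $\mu_u$, so they also converge to it in $L^1$. Summing the geometric series gives $\|\mu_u-\mu_u*b_\tau\|_{L^1}\le C_{\rm sm}\tau^\kappa$.

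Finally, take $u=\operatorname{sign}(\mathcal P_{h,c}v-\mathcal P_{h,c}(v*b_\tau))$. Since $b_\tau$ is symmetric, the integral in the lemma equals $\int v\,d(\mu_u-\mu_u*b_\tau)$. This is at most $C_{\rm sm}\tau^\kappa$. ∎

### D.3 Proofs of Theorems 3.2 and 3.4

Fix a perturbation in $\mathcal E_0$ for which Lemma 4.1 holds and, in case (S), Lemma 4.2 holds as well. Such perturbations have probability at least $1-\delta_0$. Case (D) does not use Lemma 4.2, and so does not need the curves $\gamma_h$.

**Parameters.** Set

$$\frac1\eta=\Big\lceil\frac{40H^2}{\varepsilon}\Big\rceil,\qquad T=\Big\lceil\Big(\frac{2^{d+3}H^2A_\eta}{\varepsilon}\Big)^2C_{\rm cov}\Big\rceil,\qquad \zeta=\frac{\varepsilon}{28HA_\eta T}.$$

In case (D), put $\nu=\eta$. In case (S), let $\tau$ be the largest dyadic number with

$$\tau^\kappa\le\frac{\zeta^2}{4H^2C_{\rm cov}C_{\rm sm}},$$

and put $1/\nu=\lceil8dH/(\zeta\tau)\rceil$. In both cases $\nu\le\eta$. Finally, let

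$$N_0=\big\lceil CA_\eta^{2k}H^2\zeta^{-2}\log(TH|\mathcal F|/\delta)\big\rceil.$$

The test statistics lie in $[-H,H]$, and the summands of $\widehat W$ lie in $[0,HA_\eta^k]$. Apply Hoeffding's inequality to each fresh batch and take a union bound. With probability at least $1-\delta$, every sample mean computed by the algorithm is within $\zeta$ of its expectation. We work on this event.

**Step 1: optimism.** Define $f^\star\in\mathcal F$ using the true decoders, by rounding down $Q_h^\eta(\cdot,c)$ at the center of each $\nu$-cube. By Lemma B.1,

$$|f_h^\star(x_h,c)-Q_h^\eta(s_h,c)|\le3H\nu.$$

The conditional mean of $D_h^{f^\star}$ given $(x_h,c_h)$ is therefore at most $6H\nu$ in absolute value. In case (S) this is at most $\zeta$, so $f^\star$ is never eliminated.

In case (D), determinism gives $r_h+V_{h+1}^\eta(s_{h+1})=Q_h^\eta(s_h,a_h)$, which is within $2H\eta$ of $Q_h^\eta(s_h,c_h)$. Hence $|D_h^{f^\star}|\le2H\eta+6H\nu\le8H\eta$ almost surely, and again $f^\star$ survives.

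Telescoping over the first $k$ layers and using Lemma B.1 gives

$$W(f^\star)=\mathbb EV_1^{f^\star}(x_1)-\sum_{h\le k}\mathbb E^{\pi_{f^\star}}D_h^{f^\star}\ge J^\star-11H^2\eta.$$

By the choice of $f^t$, we have $W(f^t)\ge W(f^\star)-2\zeta$. Telescoping over the remaining layers now gives

$$J^\star-J(\pi_{f^t})\le11H^2\eta+2\zeta+\sum_{h>k}\mathbb E^{\pi_{f^t}}D_h^{f^t}.\tag{14}$$

**Step 2: nonnegative error functions.** Fix $h>k$. Let $p^t(s,\xi)$ be the density of $s_h$ given $\xi$ under $\pi_{f^t}$. In case (S), $\xi$ is constant. All integrals below are with respect to Lebesgue measure on $\mathcal S$ times the law of $\xi$, a measure of total mass $4^d$.

Conditioning on $\xi$ only fixes an emission process. Lemma 4.1 therefore gives $\int(p^t)^2\le C_{\rm cov}$.

With $c_h$ uniform, define

$$e^f(s,\xi)=\begin{cases}\mathbb E\big[\,|f_h(x_h,c_h)-y^f(s,c_h)|\ \big|\ s_h=s\big]&\text{in case (S)},\\[2pt]\mathbb E\big[(|D_h^f|-8H\eta)_+\ \big|\ s_h=s,\ \xi\big]&\text{in case (D)},\end{cases}$$

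where $y^f(s,c)=\mathbb E[r_h+V_{h+1}^f(x_{h+1})\mid s_h=s,c_h=c]$.

The function $e^f$ takes values in $[0,H]$ and does not depend on the policy used before layer $h$. A uniform cell equals the greedy cell with probability $1/A_\eta$. So in both cases

$$\mathbb E^{\pi_{f^t}}D_h^{f^t}\le A_\eta\int p^te^{f^t}+8H\eta.\tag{15}$$

**Step 3: surviving functions have small error.** We claim that

$$\int p^ie^{f^t}\le5\zeta\qquad\text{for all }i<t.\tag{16}$$

Write $f=f^t$. Since $f$ survived round $i$, each of its test statistics has expectation at most $3\zeta$ in that round. In case (D) this already proves (16).

In case (S), let $v(s')=\mathbb E[V_{h+1}^f(x_{h+1})\mid s_{h+1}=s']$ on $\mathcal S$, and let $v=0$ elsewhere. Then $0\le v\le H-h$. Writing $R_h(s,c)$ for the average reward over $c$, we have $y^f(\cdot,c)=R_h(\cdot,c)+\mathcal P_{h,c}v$. Define its smoothed version

$$y_\tau(\cdot,c)=R_h(\cdot,c)+\mathcal P_{h,c}(v*b_\tau).$$

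For each $c$, Cauchy–Schwarz, the bound $|y^f-y_\tau|\le H$ and Lemma 4.2 give

$$\int p^i|y^f-y_\tau|\le\big(C_{\rm cov}\,H^2C_{\rm sm}\tau^\kappa\big)^{1/2}\le\zeta/2.$$

By (3), $v*b_\tau$ is $(dH/\tau)$-Lipschitz. Wasserstein continuity then makes $y_\tau(\cdot,c)$ a $(3dH/\tau)$-Lipschitz function with values in $[0,H-h+1]$. Rounding it on the $\nu$-cubes and composing with $\phi_h^\star$ gives some $g\in\mathcal F_h$ within $4dH\nu/\tau\le\zeta/2$ of $y_\tau$.

Hence $\mathbb E|g-y^f|\le\zeta$ under the data distribution of round $i$. The test with weight $\operatorname{sign}(f_h-g)$ now gives

$$3\zeta\ge\mathbb E\big[\operatorname{sign}(f_h-g)(f_h-y^f)\big]\ge\mathbb E|f_h-g|-\zeta\ge\mathbb E|f_h-y^f|-2\zeta,$$

which is (16).

**Step 4: potential argument.** For $M>0$, let $\bar p^{\,t}=\max_{i<t}\min\{p^i,M\}$, with $\bar p^{\,1}=0$. Pointwise,

$$p^t\le\frac{(p^t)^2}{M}+(\bar p^{\,t+1}-\bar p^{\,t})+\sum_{i<t}p^i.$$

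Multiply by $e^{f^t}\in[0,H]$, integrate, and average over $t$. The increments $\bar p^{\,t+1}-\bar p^{\,t}$ are nonnegative, and their integrals sum to at most $4^dM$. Using (16) and taking $M=2^{-d}\sqrt{C_{\rm cov}T}$, we get

$$\frac1T\sum_t\int p^te^{f^t}\le\frac{HC_{\rm cov}}M+\frac{H4^dM}T+5T\zeta=2^{d+1}H\sqrt{\frac{C_{\rm cov}}T}+5T\zeta.$$

Together with (14) and (15), this yields

$$J^\star-J(\widehat\pi)\le19H^2\eta+2^{d+1}H^2A_\eta\sqrt{\frac{C_{\rm cov}}T}+7HA_\eta T\zeta\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon.$$

**Step 5: number of episodes.** The algorithm uses at most $(TH+1)N_0$ episodes. Put $\Gamma=2H/(\varepsilon\delta_0)$. Since $mk\le2n$, each of $A_\eta^k$, $C_{\rm cov}$, $C_{\rm sm}$, $T$ and $1/\zeta$ is at most $C\,\Gamma^{O(n^2)}\rho^{-O(n^3)}$.

In case (D), $\nu^{-d}\le C\,\Gamma^{2d}$. Substituting into (1) and the definition of $N_0$ proves Theorem 3.4.

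In case (S), $1/\tau$ and $1/\nu$ are at most $C\,\Gamma^{O(qn^2)}\rho^{-O(qn^3)}$. Thus $\nu^{-d}\le C\,\Gamma^{O(qn^3)}\rho^{-O(qn^4)}$, and the same substitution proves Theorem 3.2. ∎
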